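\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\hu}{\mathfrak{s}^2}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\lf}{\operatorname{lf}}

\begin{document}

\title[Residual degrees of freedom under order restrictions]{Residual Degrees of Freedom for Variance Estimation under an Arbitrary Order Restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ observations from normal populations with a common variance $\sigma^2$. The means respect an arbitrary partial order and have range at most $B\sigma$, where $B\ge1$. We define an integer $\nu$, the residual degrees of freedom at a given accuracy, and prove finite sample upper and lower bounds in terms of it for every design. The minimax relative mean squared error for $\sigma^2$ is asymptotic to $2/\nu$, constant included, whenever $\nu$ is large and stable over a polylogarithmic window of accuracies. If every population is replicated, this formula holds for $B=N^\beta$ for all $\beta\ge 0$ outside a set of vanishing measure. For fixed $B$, the unknown means cost nothing to first order if the width of the order is $o(N^{5/8})$. In a replicated design the order is of no help if its height is $o(N^{1/4}/\log^{7/2}N)$. The exponents $5/8$ and $1/4$ are optimal.
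\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}
In a one-way layout with $N$ observations on $s+1$ normal populations, each unknown mean uses one degree of freedom and $N-s-1$ are left for the variance. When $s$ is comparable with $N$ this loss is of first order, as in the example of Neyman and Scott \cite{NS}. An order restriction should return some degrees of freedom, because most neighbouring means in a long bounded chain are nearly equal. We ask how many it returns.

Bandyopadhyay and Chaudhuri \cite{BC} studied the tree order $\mu_0\le\mu_i$ with bounded means. They proved that the restricted maximum likelihood estimator (MLE) of $\sigma^2$ is consistent if $s=o(N)$ and asymptotically normal if $s=o(\sqrt N)$. For fixed equal sample sizes they showed that it keeps the Neyman--Scott inconsistency. In their simulations the pooled estimator, which ignores the order, had the smaller mean squared error. A total order behaves differently. There Meyer and Woodroofe \cite{MW} showed that the MLE is asymptotically normal with all $N$ degrees of freedom.

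For general orders, Chen, Lin and Sen \cite{CLS} computed the degrees of freedom of the least squares fit. That quantity describes one procedure and does not limit what others can do. Madrid Padilla \cite{MP} analysed a difference estimator on general graphs and found it rate optimal, up to logarithms, on chains and planar grids. With bounded means, no order and no replicates, Kotekal \cite{K} found the minimax squared error rate $(\log\log N/\log N)^2$. Efficiency with unrestricted incidental parameters is discussed by Pfanzagl \cite{Pf}. We know of no earlier efficiency bound for a general order.

This article gives such a bound and an estimator that attains it. For every order and all sample sizes, we compare the problem in both directions with that of observing one chi-square variable, whose degrees of freedom we identify.

\subsection{The Model and its Residual Degrees of Freedom}
A \emph{design} is a partially ordered set $(P,\preceq)$ of $s+1$ populations together with sample sizes $n_i\ge1$. Put $N=\sum_in_i$ and $L=\log N$. A function $f$ on $P$ is \emph{isotonic} if $i\preceq j$ implies $f(i)\le f(j)$. We assume the following.
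\begin{itemize}
\item[{\bf A1:}] The observations $X_{ij}\sim \mathrm N(\mu_i,\sigma^2)$, $i\in P$, $1\le j\le n_i$, are independent.
\item[{\bf A2:}] The mean vector $\mu$ is isotonic.
\item[{\bf A3:}] $\max_i\mu_i-\min_i\mu_i\le B\sigma$, where $B\ge1$.
\end{itemize}
Let $\Theta_B$ be the set of such pairs $(\mu,\sigma)$. The minimax risk is
\[
R_B=\inf_{\tilde\sigma^2}\ \sup_{\Theta_B}E\left(\tilde\sigma^2/\sigma^2-1\right)^2 .
\]
We also regard a function $\xi$ on $P$ as a vector in $\R^N$, constant on each population. Thus $\|\xi\|^2=\sum_in_i\xi(i)^2$.

For isotonic $f$, define the \emph{gap} and the \emph{resolution} at $i$ by
\[
g_f(i)=\min_{j\succ i}f(j)-f(i),\qquad
r_f(i)=\max\{|\xi(i)|:\ f+\xi\text{ isotonic},\ \|\xi\|\le1\},
\]
with $g_f(i)=\infty$ if $i$ is maximal. The resolution is a local version of the modulus of continuity of Donoho and Liu \cite{DL}. Lemma \ref{lem:res} computes it from two scalar equations. For $0<\delta\le1$, call $i$ \emph{$\delta$-free} for $f$ if
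\[
n_i\,g_f(i)\,r_f(i)\ge\delta .
\]
For any $B>0$ let $\F_B$ be the set of isotonic $f:P\to[0,B]$. The \emph{residual degrees of freedom at accuracy $\delta$} are
\begin{equation}\label{eq:nu}
\nu_B(\delta)=N-\max_{f\in\F_B}\#\{i\in P:\ i\text{ is $\delta$-free for }f\}.
\end{equation}
This integer lies between $N-s-1$ and $N$. It is non-decreasing in $\delta$ and non-increasing in $B$.

The product $gr$ has an informal explanation. A function that rises by $g$ at each step can be replaced by a staircase with jumps of size $r$ at a fraction $g/r$ of the steps, and the data cannot locate the jumps. A mean that sits at a jump can fluctuate by $r$. So each mean can conceal a variance $r^2\cdot g/r=gr$. This must be compared with $\delta/n_i$, the change in the variance of the sample mean when $\sigma^2$ changes by $\delta$.

\subsection{Main Results}
Throughout, $c$, $C$ and $N_0$ denote positive universal constants. The first theorem says that $\nu_B(\delta)$ degrees of freedom are available at the price of a bias of order $\delta$.

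\begin{theorem}\label{thm:upper}
For any design, let $B\ge1$, $0<\delta\le1$, $0<\epsilon\le1/2$ and $\nu=\nu_B(\delta)\ge1$. There is an estimator $\tilde\sigma^2$ such that
\begin{equation}\label{eq:upper}
\sup_{\Theta_B}\left\{E\left(\tilde\sigma^2/\sigma^2-1\right)^2\right\}^{1/2}\le\sqrt{\frac{2}{(1-\epsilon)\nu}}+C\epsilon^{-6}\delta .
\end{equation}
If $\nu\to\infty$ and $\delta\sqrt\nu\to0$ along a sequence of problems, then $R_B\le(2+o(1))/\nu$. In that case a randomised version $\check\sigma^2$ of the estimator satisfies $\sqrt\nu\,(\check\sigma^2/\sigma^2-1)\to\mathrm N(0,2)$ in distribution, uniformly over $\Theta_B$.
\end{theorem}

The proof also shows that if the true range is $B'\sigma$ with $B'>B$, then \eqref{eq:upper} holds with its last term multiplied by $(B'/B)^2$. So in the asymptotic statement one estimator serves every fixed bound, and the bound may be unknown as in \cite{BC}.

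The second theorem says that no further degrees of freedom exist.

\begin{theorem}\label{thm:lower}
For any design with $N\ge N_0$, let $B\ge1$, $0<\delta\le1$ and $\nu=\nu_B(\delta)$. There exist $h\ge c\delta L^{-7}$, an orthogonal projection $\Pi$ of rank $\nu$ and a random vector $Y$ with the following property. For each $\theta\in[1,1+h]$ there is a prior on isotonic means of range at most $B$ under which, when $\sigma^2=\theta$, the law of the data is within total variation distance $N^{-3}$ of the law of
\[
Y+\sqrt\theta\,\Pi Z .
\]
Here $Z$ is standard normal and independent of $Y$, and the law of $Y$ does not involve $\theta$. Moreover,
\begin{equation}\label{eq:lower}
R_B\ge\frac{2(1-1/L)}{\nu+CL^{14}\delta^{-2}} .
\end{equation}
\end{theorem}

The same integer and the same constant $2$ occur in both theorems. This gives the efficiency bound.

\begin{theorem}\label{thm:sharp}
Consider any sequence of designs and bounds $B\ge1$ with $N\to\infty$.
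\begin{enumerate}
\item Suppose numbers $d\ge L^{16}$ satisfy $\nu_B(L^{-1}d^{-1/2})\sim d$ and $\nu_B(L^8d^{-1/2})\sim d$. Then $R_B\sim2/d$.
\item Suppose $n_i\ge2$ for all $i$, and put $d(B)=\nu_B(N^{-1/2})$. Then, uniformly in $B\ge1$,
\begin{equation}\label{eq:sandwich}
\frac{2-o(1)}{d(B/L^8)}\le R_B\le\frac{2+o(1)}{d(BL^8)} .
\end{equation}
In particular $R_B\sim2/d(B)$ uniformly over $B=N^\beta$, for $\beta\ge0$ outside a set whose Lebesgue measure tends to zero.
\item In all cases $cL^{-14}\Delta^2\le R_B\le C\Delta^2$ for $N\ge N_0$, where
\[
\Delta=\min\Big[1,\ \inf_{0<\delta\le1}\{\delta+\nu_B(\delta)^{-1/2}\}\Big].
\]
\end{enumerate}
\end{theorem}

Coarse information about the order is often enough to evaluate \eqref{eq:nu}. The \emph{height} $H$ is the largest size of a chain. The \emph{width} $w$ is the largest size of an antichain, that is, of a set of pairwise incomparable populations.

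\begin{theorem}\label{thm:hw}
Fix $B\ge1$ and let $N\to\infty$.
\begin{enumerate}
\item If $H^4L^{14}=o(N-s-1)$, then $R_B\sim2/(N-s-1)$.
\item If $w=o(N^{5/8})$, then $R_B\sim2/N$.
\end{enumerate}
\end{theorem}

Part (2) needs no replicates. Section \ref{sec:ex} shows that the powers of $N$ in both parts are optimal.

Intermediate constants already occur when $P$ is a rooted tree whose root is its least element. Join each vertex that is not a leaf to one child with a tallest subtree. This splits the tree into paths, which we call \emph{branches}. Let $m(\ell)$ be the number of populations on branches with fewer than $\ell$ vertices.

\begin{theorem}\label{thm:tree}
Fix $B\ge1$, and consider rooted trees with equal sample sizes and $N\to\infty$. Suppose $m(N^{3/8}L^{-7})/N$ and $m(N^{3/8}L)/N$ have a common limit $\alpha$. Then $NR_B\to2/(1-\alpha)$, where the limit is infinite if $\alpha=1$.
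\end{theorem}

So, to first order, a population costs one degree of freedom if its branch is much shorter than $N^{3/8}$, and nothing if its branch is much longer.

\subsection{Comparison with the classical estimators of $\sigma^2$}
The pooled estimator $\hu=\sum_{i,j}(X_{ij}-\bar X_{i\cdot})^2/(N-s-1)$ has risk $2/(N-s-1)$. The tree order of \cite{BC} has height two. By Theorem \ref{thm:hw}, $\hu$ is asymptotically minimax for that order whenever $N-s-1\gg L^{14}$. For other orders the classical estimators can all fail.

\begin{proposition}\label{prop:class}
For any design, the largest absolute relative bias of the restricted MLE over $\Theta_1$ is at least $w/(7N)$. If all $n_i=1$, that of any quadratic form $X^{T}QX$ with non-random $Q$ is at least $1/(8H+1)$.
\end{proposition}

For example, take a control lying below $w$ disjoint chains of equal length, with $n_i=1$ and $N^{1/2}\ll w\ll N^{5/8}$. Then $\hu$ is undefined. The MLE and all quadratic difference estimators have largest bias of greater order than $N^{-1/2}$. Nevertheless $R_B\sim2/N$, as if the means were known.

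\subsection{Outline}
Section \ref{sec:ex} gives the extremal designs and says what is left open. Section \ref{sec:proofs} proves the main results, using four lemmas from Section \ref{sec:tech}.

\section{Extremal Designs and an Unresolved Case}\label{sec:ex}

Fix $B\ge1$. Take again a control below $w$ chains of equal length, now with $w\ge N^{5/8}L^8$. For large $N$ every branch is shorter than $N^{3/8}L^{-7}$. Theorem \ref{thm:tree} gives $R_B\sim4/N$ if all $n_i=2$, and $NR_B\to\infty$ if all $n_i=1$. So the exponent $5/8$ cannot be increased.

Next take $H$ antichains of equal size, each lying entirely below the next. Let $n_i=2$ and $N^{1/4}\ll H\le N^{1/3}$. For $f\in\F_B$ and $1<l<H$, let $e_l$ be the range of $f$ over layers $l-1$, $l$ and $l+1$. Then $\sum_le_l\le3B$. On layer $l$ we have $g_f\le e_l$. Each layer holds $N/H$ observations, so Lemma \ref{lem:res}(a) gives $r_f\le e_l+(H/N)^{1/2}\le e_l+1/H$ there. Hence at most $2+(3B+1)\sqrt{2/\delta}$ layers contain a $\delta$-free population.

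Choosing $H^{-2}\ll\delta\ll N^{-1/2}$ gives $\nu_B(\delta)\sim N$. By Theorem \ref{thm:upper}, $R_B\le(2+o(1))/N$, which is half the risk of $\hu$. So the exponent $1/4$ for the height cannot be increased either.

We do not determine the constant when $\nu_B$ changes by a non-negligible factor inside the window of Theorem \ref{thm:sharp}(1). Parts (2) and (3) then give only bounds. Some logarithmic loss in Theorem \ref{thm:lower} is unavoidable. For an antichain with $n_i=1$ we have $\nu_B(1)=0$, yet consistent estimation is possible at a logarithmic rate \cite{K}. We do not claim that our power of $L$ is optimal.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}
The estimator pools observations along the edges of a forest, after discarding edges that may cross a large jump. It detects such edges by bounding an isotonic function by block averages on either side, as is done for confidence bands \cite{Du}. The forest comes from a minimax argument.

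Put $\eta=\epsilon/5$. If $\delta>10^{-6}\eta^6$, the estimator $0$ satisfies \eqref{eq:upper}. So assume $\delta\le10^{-6}\eta^6$.

\medskip\noindent\emph{Step 1: a good forest for each $f$.}
An \emph{internal edge} $e$ is a pair of observations from one population. For it we set $D_e=\Gamma_e=0$. A \emph{crossing edge} consists of
\begin{itemize}
\item a pair of observations from populations $v\prec u$, and an integer $k_e\ge1$;
\item a set $S_e^-$ of observations from populations $\preceq v$ and a set $S_e^+$ of observations from populations $\succeq u$, each of size at least $\max(k_e^2,8/\eta^2)$.
\end{itemize}
Write $\bar f(S)$ for the average of $f$ over $S$. For a crossing edge put
\[
D_e(f)=f(u)-f(v),\qquad J_e(f)=\bar f(S_e^+)-\bar f(S_e^-),\qquad
\Gamma_e(f)=\frac{D_e(f)}{k_e\delta}+k_eJ_e(f).
\]
These functionals are linear, and they are non-negative on isotonic functions. A \emph{forest} is a set of exactly $\nu$ edges whose pairs are distinct and form no cycle. We claim that for each $f\in\F_B$ some forest has $\Gamma_e(f)\le165$ on all its edges.

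Let $r^\pm$ and $S^\pm(\cdot)$ be defined from $f$ as in Section \ref{sec:tech}, and put
\[
F=\tfrac15\left\{f+(f+r^+)+(f-r^-)+1\right\}.
\]
By Lemma \ref{lem:res}, the three non-constant terms are isotonic, $F\in\F_B$ and $r_F\ge r_f/5$. Let $v$ be a population that is not $\delta$-free for $F$, and let $u\succ v$ attain its gap $g=g_F(v)$. By Lemma \ref{lem:res}(c) we have $g\le r_F(v)\le1$, so $g^2\le g\,r_F(v)<\delta$.

Each of $f$, $f+r^+$ and $f-r^-$ increases by at most $5g$ from $v$ to $u$. Lemma \ref{lem:res}(e) therefore gives
\[
|S^+(u)|,\ |S^-(v)|\ge(40\sqrt\delta)^{-2/3}\ge8/\eta^2 .
\]
Put $t=f(u)+r^+(u)-f(v)+r^-(v)$. Then
\[
t\le5g+r^+(v)+r^-(v)\le15\,r_F(v)\le15,\qquad \{f(u)-f(v)\}\,t\le75\delta .
\]
Join an observation of $v$ to an observation of $u$, with $S_e^+=S^+(u)$, $S_e^-=S^-(v)$ and $k_e=\max(1,\lfloor1/t\rfloor)$. Both sets have at least $k_e^2$ elements by Lemma \ref{lem:res}(b). Also $J_e(f)\le t$, $1/k_e\le2t$ and $k_et\le15$. Hence $\Gamma_e(f)\le150+15$.

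Do this for every population that is not $\delta$-free for $F$, and add a spanning path of internal edges within each population. Each population sends out at most one crossing edge, and that edge goes strictly upwards. So there is no cycle. By \eqref{eq:nu} there are at least $\nu$ edges. Discarding any surplus proves the claim.

\medskip\noindent\emph{Step 2: one random forest for all $f$.}
There are finitely many forests, $\F_B$ is a polytope, and each $\Gamma_e$ is linear. By von Neumann's minimax theorem there is a probability distribution $\lambda$ on forests such that the weights $p_e=\lambda\{T:e\in T\}$ satisfy
\begin{equation}\label{eq:game}
\sum_ep_e=\nu,\qquad\sum_ep_e\Gamma_e(f)\le165\,\nu\quad\text{for all }f\in\F_B .
\end{equation}

\medskip\noindent\emph{Step 3: screening.}
Put each observation in a reserved set $G$ independently with probability $\eta$. Call an edge \emph{usable} if its two observations lie outside $G$ and, in the case of a crossing edge, $|S_e^\pm\cap G|\ge\eta|S_e^\pm|/2$. By Chebyshev's inequality each of the last two conditions fails with probability at most $4/(\eta|S_e^\pm|)\le\eta/2$. We can therefore fix a non-random $G$ for which the unusable edges have total weight at most $3\eta\nu$.

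For usable crossing edges let
\[
W_e=k_e\left\{\bar X(S_e^+\cap G)-\bar X(S_e^-\cap G)\right\},
\]
and for usable internal edges let $W_e=0$. Put $W^*=(\eta\nu)^{-1}\sum_{\text{usable}}p_e|W_e|$. \emph{Accept} a usable edge if $W_e\le W^*$. By Markov's inequality the accepted edges have total weight at least $(1-4\eta)\nu$, whatever the data.

Acceptance is invariant under changes of location and scale, so take $\sigma=1$ and $\mu\in\F_B$. Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For a usable crossing edge, isotonicity and the sizes of $S_e^\pm\cap G$ give
\[
k_eD_e(\mu)\le EW_e\le\frac2\eta\,k_eJ_e(\mu),\qquad\|W_e-EW_e\|_2\le2\eta^{-1/2}.
\]
So $\|W^*\|_2\le C\eta^{-2}$ by \eqref{eq:game}. An accepted crossing edge satisfies
\[
D_e(\mu)^2\le\frac{D_e(\mu)}{k_e}\left(W^*+|W_e-EW_e|\right).
\]
Minkowski's inequality and a second use of \eqref{eq:game} yield
\begin{equation}\label{eq:bias}
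\Big\|\sum_{\text{accepted}}p_eD_e(\mu)^2\Big\|_2\le C\eta^{-2}\delta\nu .
\end{equation}
If the range of $\mu$ is $B'>B$, each of the two uses of \eqref{eq:game} costs a factor $B'/B$.

\medskip\noindent\emph{Step 4: pooling.}
Let $q=\lceil1/\eta\rceil$. Given a forest $T$, keep its accepted edges and root each component by a fixed rule. Work from the leaves towards the roots. Whenever the current subtree of a non-root vertex has more than $q$ vertices, delete the edge to its parent. Each deletion splits off a final block with at least $q$ edges, so at most a fraction $\eta$ of the accepted edges is deleted. Each remaining edge has at most $q$ descendants in its block. Hence each vertex is within $q$ edges of the root of its block.

Let $\Pi_T$ be the orthogonal projection that subtracts the mean of each block, with isolated observations counted as blocks. Its rank $a_T$ is the number of remaining edges. Compare each value of $\mu$ with the value at the root of its block, and apply the Cauchy--Schwarz inequality along the path. This gives
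\begin{equation}\label{eq:poincare}
\|\Pi_T\mu\|^2\le q^2\sum_{e\in T\text{ accepted}}D_e(\mu)^2 .
\end{equation}
Define
\[
Q=\sum_T\lambda(T)\Pi_T,\qquad a=\tr Q,\qquad\tilde\sigma^2=X^{T}QX/a .
\]
Then $a\ge(1-\eta)(1-4\eta)\nu\ge(1-\epsilon)\nu\ge1/2$, and the eigenvalues of $Q$ lie in $[0,1]$. By \eqref{eq:bias} and \eqref{eq:poincare}, the quantity $b=\mu^{T}Q\mu/a$ satisfies $\|b\|_2\le C\eta^{-4}\delta$.

The matrix $Q$ depends only on the reserved data $X_G$, and its rows and columns in $G$ vanish. Therefore
\[
E\left[(\tilde\sigma^2-1)^2\mid X_G\right]=b^2+\frac{2\tr Q^2+4\mu^{T}Q^2\mu}{a^2}\le b^2+\frac{2+4b}{a}\le\left(\sqrt{2/a}+2b\right)^2 .
\]
Taking expectations proves \eqref{eq:upper}.

For the asymptotic statements, let $\epsilon\to0$ so slowly that $\epsilon^{-6}\delta\sqrt\nu\to0$. The bound on $R_B$ follows. Now draw $T$ from $\lambda$ independently of the data, and put $\check\sigma^2=\|\Pi_TX\|^2/\max(a_T,1)$. Since $a_T\le\nu$ and $Ea_T\ge(1-\epsilon)\nu$, we have $a_T/\nu\to1$ in probability. Also $E\|\Pi_T\mu\|^2\le C\eta^{-4}\delta\nu=o(\sqrt\nu)$. Both statements are uniform in $\mu$. Given $T$ and $X_G$, the variable $\|\Pi_TX\|^2$ is chi-square with $a_T$ degrees of freedom and noncentrality $\|\Pi_T\mu\|^2$. The limit law follows. \qed

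\subsection{Proof of Theorem \ref{thm:lower}}
Moment matching priors were used to hide variance in the means in \cite{WBCL,K}. Local priors with a diagonal covariance adjustment appear in \cite{AL}, for smooth regression. Here we superpose local perturbations as a Poisson process, which lets them overlap in an arbitrary order. We take $N_0$ large enough for each estimate below.

\medskip\noindent\emph{Step 1: local perturbations.}
Let $f$ attain the maximum in \eqref{eq:nu}. Let $I-\Pi$ be the projection onto the span of the indicators of its $\delta$-free populations. Then $\Pi$ has rank $\nu$. For each free $v$ put
\[
I_v=\big[f(v),\,f(v)+\min\{g_f(v),r_f(v)\}\big).
\]
Distinct comparable populations have disjoint intervals, and $n_v|I_v|r_f(v)\ge\delta$ by Lemma \ref{lem:res}(c).

Classify the free populations by the power of two $\rho$ with $\rho\le r_f(v)<2\rho$, and by whether $r_f(v)=r^+(v)$. Since $N^{-1/2}\le r_f\le1$, there are at most $2L$ non-empty classes. Apply Lemma \ref{lem:local} to each class with $r_f=r^+$. For the other classes apply it to $-f$ and $-I_v$ on the reversed order, and change the signs back.

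For each class $\gamma$ we obtain an isotonic $\phi_\gamma$ of range at most $B+2\le3B$, and measures $M^0_\gamma,M^1_\gamma$ with properties (a)--(c) of that lemma. Let $M^0$ and $M^1$ be their sums over classes, each atom keeping its class label. As $N\times N$ matrices,
\begin{equation}\label{eq:cov}
\int\xi\xi^{T}\,d(M^1-M^0)=c_1\delta L^{-2}(I-\Pi).
\end{equation}

\medskip\noindent\emph{Step 2: the priors.}
Let $K=\lceil L\rceil$ and $\kappa=1/(100L^2)$. Let $\omega=\omega^+-\omega^-$ be the signed measure of Lemma \ref{lem:amp}. On pairs $(a,\xi)$ define the finite measures
\[
\Lambda_0=L(\omega^+\otimes M^1+\omega^-\otimes M^0),\qquad
\Lambda_1=L(\omega^+\otimes M^0+\omega^-\otimes M^1),
\]
and put $\Lambda_\tau=(1-\tau)\Lambda_0+\tau\Lambda_1$ for $0\le\tau\le1$. Then $\Lambda_0-\Lambda_1=L\,\omega\otimes(M^1-M^0)$. Under this signed measure, all moments of $z=\kappa a\xi$ of orders $1,3,4,\dots,K$ vanish. By \eqref{eq:cov},
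\begin{equation}\label{eq:second}
\int zz^{T}d(\Lambda_0-\Lambda_1)=h(I-\Pi),\qquad h=\frac{c_1\kappa^2\delta}{4K^2L}\in[c\delta L^{-7},L^{-7}].
\end{equation}
Let $\pi_\tau$ be the law of
\[
\mu=\kappa\Big(16L\sum_\gamma\phi_\gamma+\sum a\xi\Big),
\]
where the last sum runs over a Poisson process with intensity $\Lambda_\tau$.

Define the \emph{load} of class $\gamma$ at $i$ as the sum of $a$ over the points of that class with $\xi(i)\ne0$. Its mean is at most $L$, by Lemmas \ref{lem:local}(b) and \ref{lem:amp}. Since $0\le a\le1$, its exponential has mean at most $e^{(e-1)L}$. So it exceeds $8L$ with probability at most $N^{-6}$. Hence, with probability at least $1-N^{-4}$, all loads are at most $8L$.

Suppose this event occurs, and let $i\preceq j$. A point of class $\gamma$ has $\xi(j)-\xi(i)\ge-\{\phi_\gamma(j)-\phi_\gamma(i)\}$. The points of that class with $\xi(i)\ne0$ or $\xi(j)\ne0$ have total amplitude at most $16L$. Therefore $\mu$ is isotonic. Since $|\xi(i)|\le1/(2L)$, its range is at most $\kappa(96L^2B+16L)\le B$. For $\theta=1+\tau h$ we take as prior the law $\pi_\tau$ conditioned on this event.

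\medskip\noindent\emph{Step 3: total variation.}
Fix $\theta=1+\tau_0h$. For $0\le\tau\le\tau_0$, let $\varphi_\tau$ be the centred normal density with covariance $\theta\Pi+(1+\tau h)(I-\Pi)$, and let $p_\tau=\pi_\tau*\varphi_\tau$. Then $p_{\tau_0}$ is the density of the data under the unconditioned prior. Also $p_0$ is the density of $Y+\sqrt\theta\,\Pi Z$, where $Y$ has law $\pi_0*\mathrm N(0,I-\Pi)$.

Differentiating the characteristic function gives $\partial_\tau p_\tau=\pi_\tau*\psi_\tau$, where
\[
\psi_\tau=\frac h2\tr\left\{(I-\Pi)\nabla^2\varphi_\tau\right\}-\int\{\varphi_\tau(\cdot-z)-\varphi_\tau\}\,d(\Lambda_0-\Lambda_1).
\]
Expand $\varphi_\tau(\cdot-z)$ to order $K$ in $z$. By \eqref{eq:second} the quadratic term cancels the first term of $\psi_\tau$. The other terms integrate to zero.

The covariance of $\varphi_\tau$ is at least $I$, and the $k$th Hermite polynomial has second moment $k!$. So the $k$th derivative of $\varphi_\tau$ in the direction $z$ has $L^1$ norm at most $\|z\|^k\sqrt{k!}$. The Taylor remainder therefore has $L^1$ norm at most $\|z\|^{K+1}\le L^{-L}$. The total mass of $|\Lambda_0-\Lambda_1|$ is at most $L\cdot4K^2\cdot2LN$. Thus $\int|\psi_\tau|\le N^{-4}$, and so $\int|p_{\tau_0}-p_0|\le N^{-4}$. Conditioning the prior changes the law by at most $N^{-4}$ in total variation. This proves the first assertion.

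\medskip\noindent\emph{Step 4: the risk.}
The van Trees inequality \cite{GL} bounds the Bayes quadratic risk below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The vector $\sqrt\theta\,\Pi Z$ has information $\nu/(2\theta^2)\le\nu/2$, and adding $Y$ is only a randomisation. The squared cosine prior on $[1,1+h]$ has information $4\pi^2/h^2$. Any estimator can be projected onto $[1,1+h]$, after which its squared error is at most $h^2$. Hence
\[
R_B\ge(1+h)^{-2}\left\{\left(\nu/2+4\pi^2/h^2\right)^{-1}-h^2N^{-3}\right\}\ge\frac{2(1-1/L)}{\nu+8\pi^2/h^2}.
\]
This gives \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
(1) Apply Theorem \ref{thm:upper} with $\delta=L^{-1}d^{-1/2}$ and Theorem \ref{thm:lower} with $\delta=L^8d^{-1/2}$.

(2) For $x\ge1$ we have $g_{xf}=xg_f$, and $r_{xf}\ge r_f$ by Lemma \ref{lem:res}(d). So $\nu_{xB}(x\delta)\le\nu_B(\delta)$ whenever $x\delta\le1$. It follows that
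\[
\nu_B(L^{-8}N^{-1/2})\ge d(BL^8),\qquad\nu_B(L^8N^{-1/2})\le d(B/L^8).
\]
All these integers lie in $[N/2,N]$. Theorems \ref{thm:upper} and \ref{thm:lower} now give \eqref{eq:sandwich}.

The function $\Psi(\beta)=\log d(N^\beta)$ is non-increasing on $\R$ and has total variation at most $\log2$. With $\beta_0=8(\log L)/L$ we get
\[
\int_\R\{\Psi(\beta-\beta_0)-\Psi(\beta+\beta_0)\}\,d\beta\le2\beta_0 .
\]
So the integrand is at most $\sqrt{\beta_0}$ outside a set of measure at most $2\sqrt{\beta_0}$. Outside that set, both sides of \eqref{eq:sandwich} are asymptotic to $2/d(B)$.

(3) The upper bound follows from Theorem \ref{thm:upper} with $\epsilon=1/2$ and from $R_B\le1$. The definition of $\Delta$ gives $\nu_B(\Delta/2)\le4/\Delta^2$. Now use \eqref{eq:lower} with $\delta=\Delta/2$. \qed

\subsection{Proof of Theorem \ref{thm:hw}}
(1) Let the \emph{rank} of $i$ be the largest size of a chain with top element $i$, and let $f$ be the rank divided by $H$. Then $g_f\ge1/H$. By Lemma \ref{lem:res}(c) every population is $H^{-2}$-free, so $\nu_B(H^{-2})=N-s-1$. Theorem \ref{thm:lower} gives the lower bound, and $\hu$ attains it.

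(2) By Dilworth's theorem \cite{Di}, $P$ is a union of $w$ disjoint chains. Choose $\delta$ with $(w/N)^{4/3}\ll\delta\ll N^{-1/2}$. Lemma \ref{lem:chain} gives $\nu_B(\delta)\sim N$, and Theorem \ref{thm:upper} gives the upper bound. The lower bound is \eqref{eq:lower} with $\delta=1$. \qed

\subsection{Proof of Theorem \ref{thm:tree}}
First take $\ell=N^{3/8}L$ and $\delta=N^{-1/2}/L$. By Lemma \ref{lem:chain}, only $o(N)$ populations on branches with at least $\ell$ vertices can be $\delta$-free. So $\nu_B(\delta)\ge(1-\alpha-o(1))N$. Theorem \ref{thm:upper} gives the upper bound when $\alpha<1$.

Next take $\ell=N^{3/8}L^{-7}$, and let $U$ be the union of the branches with fewer than $\ell$ vertices. Let $\hgt(v)$ be the largest size of a chain with bottom element $v$, and let $\lf(v)$ be the number of leaves $\succeq v$. A branch with bottom element $v$ has $\hgt(v)$ vertices. Hence $U$ is closed upwards and $\hgt<\ell$ on $U$. Put $f=0$ off $U$ and
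\[
f(v)=1-\frac{\hgt(v)}{2\ell}-\frac{\log\lf(v)}{2L},\qquad v\in U .
\]
Then $f\in\F_1$, and $g_f\ge1/(2\ell)$ on $U$.

Let $n$ be the common sample size, $v\in U$ and $r=\ell^{-1/3}/(4L\sqrt n)$. Every $x\succeq v$ with $f(x)<f(v)+r$ has $\lf(x)>\lf(v)/2$. Incomparable vertices lie below disjoint sets of leaves, so these $x$ form a chain. It has at most $1+2\ell r$ elements. Since $nr^2(1+2\ell r)\le1$, we get $r^+(v)\ge r$.

So every $v\in U$ is $\delta$-free for $\delta=\ell^{-4/3}/(8L)$, and $\nu_B(\delta)\le(1-\alpha+o(1))N$. For this $\delta$ we have $L^{14}\delta^{-2}=o(N)$. Theorem \ref{thm:lower} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:class}}
Take $\sigma=1$ and an antichain $A$ of size $w$. Let $\mu$ be $1/2$ on $A$, $1$ on populations strictly above some member of $A$, and $0$ elsewhere. For $i\in A$, replace $\mu_i$ by the point of $[0,1]$ nearest to $\bar X_{i\cdot}$. The resulting vector is isotonic. Its residual sum of squares is below $\|X-\mu\|^2$ by at least $\sum_{i\in A}\min(Z_i^2,1/4)$, where $Z_i=\sqrt{n_i}(\bar X_{i\cdot}-\mu_i)$. Each term has mean greater than $1/7$. This proves the first claim.

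For the second, let $b$ be the largest absolute relative bias. Taking $\mu=0$ gives $\tr Q\ge1-b$. Choose a rank uniformly from $\{1,\dots,H\}$, and put $\mu=0$ on lower ranks and $\mu=1$ on higher ranks. On the chosen rank use either the constant $1/2$ or independent fair values in $\{0,1\}$. The means of $X^{T}QX$ under these two priors differ by $\tr Q/(4H)$. Hence $2b\ge(1-b)/(4H)$. \qed

\section{Technical Results on Isotonic Perturbations}\label{sec:tech}

Fix an isotonic $f$. Let $r^+(i)$ and $r^-(i)$ be the positive solutions $r$ of
\[
\sum_{j\succeq i}n_j\{f(i)+r-f(j)\}_+^2=1\qquad\text{and}\qquad\sum_{j\preceq i}n_j\{f(j)-f(i)+r\}_+^2=1,
\]
respectively. Let $S^+(i)$ and $S^-(i)$ be the sets of observations from the populations that contribute positive terms to these two sums.

\begin{lemma}\label{lem:res}
The following hold, together with their analogues for the reversed order.
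\begin{enumerate}
\item[(a)] $r_f=\max(r^+,r^-)$, and $f+r^+$ and $f-r^-$ are isotonic.
\item[(b)] $|S^+(i)|\ge r^+(i)^{-2}$. The populations $j\succeq i$ with $f(j)\le f(i)+r^+(i)/2$ hold at most $4r^+(i)^{-2}$ observations.
\item[(c)] $N^{-1/2}\le r_f(i)\le n_i^{-1/2}$ and $r_f(i)\ge\min\{g_f(i),n_i^{-1/2}\}$. For $\delta\le1$, a population is $\delta$-free exactly when $n_i\min\{g_f(i),r_f(i)\}\,r_f(i)\ge\delta$. If it is not $\delta$-free, then $g_f(i)\le r_f(i)$.
\item[(d)] If $0<a\le1$ and $F-af$ is isotonic, then $r_F\ge ar_f$.
\item[(e)] If $v\prec u$, then $(f+r^+)(u)-(f+r^+)(v)\ge|S^+(u)|^{-3/2}/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
The perturbation of least norm that raises $f(i)$ by $r$ and preserves isotonicity is $\{f(i)+r-f(j)\}_+\bone\{j\succeq i\}$. So $f+r^+$ is the pointwise maximum of the isotonic functions within distance one of $f$. Likewise $f-r^-$ is their pointwise minimum. This proves (a). Part (b) is immediate from the defining equation.

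In (c), the upper bound follows from $\|\xi\|\le1$. The lower bounds follow by shifting all of $f$ and by raising $f(i)$ alone. If $g_f(i)>r_f(i)$, these bounds force $n_ir_f(i)^2=1$, which gives the remaining statements. For (d), note that $F+a\xi$ is isotonic whenever $f+\xi$ is.

For (e), let $x\ge0$ be the left side and let $m=|S^+(u)|$. On $\{j\succeq u\}$ put $\xi=\{f(u)+r^+(u)-f\}_+$ and $\xi'=\{f(v)+r^+(v)-f\}_+$, and let both vanish elsewhere. Then $\|\xi\|=1$, $\|\xi'\|^2\le1-r^+(v)^2$ and $\xi^2-\xi'^2\le2x\xi$. Summing over observations gives $r^+(v)^2\le2x\sqrt m$. Therefore
\[
m^{-1/2}\le r^+(u)\le r^+(v)+x\le(2x\sqrt m)^{1/2}+x .
\]
This is impossible if $x<m^{-3/2}/8$.
\end{proof}

The next lemma is the main construction. Perturbations on antichains are standard in lower bounds for isotonic regression \cite{HWCS}. The difficulty here is to keep each perturbation small and their overlap bounded, while covering every population in a given set. The exponential weights that achieve this were suggested by the random shift decompositions of Miller, Peng and Xu \cite{MPX}.

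\begin{lemma}\label{lem:local}
Let $N\ge3$ and $0<\rho\le1$, and let $V$ be a non-empty set of populations on which $r^+\ge\rho$. For $v\in V$ let $I_v\subset[f(v)-2\rho,f(v)+2\rho]$ be an interval with $n_v|I_v|\rho\ge\delta/2$. Suppose distinct comparable members of $V$ have disjoint intervals. Then there exist an isotonic $\phi$ with $|\phi-f|\le1$ and finitely supported measures $M^0,M^1$ on non-zero functions on $P$ such that:
\begin{enumerate}
\item[(a)] for every atom $\xi$, $\phi+\xi$ is isotonic and $\|\xi\|\le1/(2L)$;
\item[(b)] $(M^0+M^1)\{\xi:\xi(i)\ne0\}\le1$ for every $i$, so the total mass is at most $N$;
\item[(c)] $\int\xi(i)\xi(j)\,d(M^1-M^0)=c_1\delta L^{-2}n_i^{-1}\bone\{i=j\in V\}$, where $c_1=1/(150\cdot1024)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t=\rho/(8L)$ and
\[
\phi(x)=\max\Big\{f(x),\ t\log\sum_{u\in V,\,u\preceq x}e^{f(u)/t}\Big\},
\]
with $\log0=-\infty$. This function is isotonic and satisfies $f\le\phi\le f+tL$. On $V$ it equals the second expression.

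For $u\in V$, $l\in t\mathbb Z$ with $l\le f(u)+2tL$, and $y\in\R$, let
\[
A=A(u,l,y)=\{v\in V:\ v\succeq u,\ \ l\le\phi(v)<l+t,\ \ y\in I_v\}.
\]
This set is an antichain. On the triples with $A\ne\emptyset$, define a measure $\mathfrak m$ with density $\rho^{-1}e^{(f(u)-l)/t}$ with respect to counting measure in $(u,l)$ and Lebesgue measure in $y$. If $v\in A$, then $f(u)\le f(v)<l+t\le f(u)+\rho$. So, for given $u$, the variable $y$ lies in an interval of length $5\rho$.

For each triple put $b=(l+2t-\phi)_+$ and consider functions $\xi=b\chi$. Here $\chi$ takes arbitrary values in $[0,1]$ on $A$, equals $1$ on populations strictly above some member of $A$, and vanishes elsewhere. Every such $\chi$ is isotonic. For $i\preceq j$ it follows that
\[
\xi(j)-\xi(i)\ge\chi(i)\{b(j)-b(i)\}\ge-\{\phi(j)-\phi(i)\}.
\]
Thus $\phi+\xi$ is isotonic. If $\xi(x)\ne0$, then
\begin{equation}\label{eq:supp}
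x\succeq u\qquad\text{and}\qquad l\le\phi(x)<l+2t .
\end{equation}
In that case $0<\xi(x)\le2t$ and $f(x)<f(u)+2tL+2t\le f(u)+\rho/2$. Lemma \ref{lem:res}(b) now gives $\|\xi\|\le2t\cdot2/\rho=1/(2L)$. So all these functions satisfy (a).

Fix $x$. Only two values of $l$ satisfy \eqref{eq:supp}. For each of them,
\[
\sum_{u\in V,\,u\preceq x}e^{(f(u)-l)/t}\le e^{(\phi(x)-l)/t}\le e^2 .
\]
Hence the triples satisfying \eqref{eq:supp} have measure at most $10e^2<75$.

Now fix $v\in V$, and let $l$ be the level with $l\le\phi(v)<l+t$. The same sum with $x=v$ is at least one. Its terms with $f(u)<l-2tL$ contribute at most $Ne^{-2L}\le1/2$. Therefore $m_v=\mathfrak m\{v\in A\}\ge|I_v|/(2\rho)$, and
\[
n_vm_vt^2\ge\delta/(256L^2).
\]
Define $a_v>0$ by $a_v^2=\delta/(1024L^2n_vm_v)$. Then $a_v\le t/2<b(v)/2$ whenever $v\in A$.

Let $M^0$ be the image of $\mathfrak m/150$ when $\xi(v)=b(v)/2$ on $A$. Let $M^1$ be its image when $\xi(v)=b(v)/2\pm a_v$ on $A$, with independent fair signs. Both measures have finitely many atoms, all non-zero and of the form $b\chi$. Part (b) follows from the bound $75$ above. Averaging over the signs shows that the integral in (c) equals $m_ia_i^2/150$ if $i=j\in V$, and zero otherwise.
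\end{proof}

The following lemma is an instance of the usual duality between moment matching and polynomial approximation.

\begin{lemma}\label{lem:amp}
For each integer $K\ge2$ there is a signed measure $\omega$ on $J=[1/(4K^2),1]$ with $\int a\,d|\omega|\le1$ and $\int a^k\,d\omega=\bone\{k=2\}/(4K^2)$ for $1\le k\le K$. In particular $|\omega|(J)\le4K^2$.
\end{lemma}

\begin{proof}
A.~A.~Markov's inequality states that $\sup_{[0,1]}|q'|\le2K^2\sup_{[0,1]}|q|$ for polynomials $q$ of degree at most $K$. It implies $\sup_{[0,1]}|q|\le2\sup_J|q|$, and hence $|q'(0)|\le4K^2\sup_J|q|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\zeta$ on $J$ of total variation at most one with $\int q\,d\zeta=q'(0)/(4K^2)$ for all such $q$. Take $\omega(da)=\zeta(da)/a$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $B\ge1$ and $f\in\F_B$. If $k$ disjoint non-empty chains hold $N'$ observations in all, then they contain at most $N'\{18B^2(k/N')^{4/3}/\delta\}^{1/3}$ populations that are $\delta$-free for $f$.
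\end{lemma}

\begin{proof}
All sums run over the populations in the chains. On one chain, the values $\min(g_f,r_f)$ add up to at most $B+1$. So $\sum\min(g_f,r_f)\le2Bk$.

Let $v_1\prec v_2\prec\cdots$ be one of the chains, and let $\ell=\lceil(N'/k)^{2/3}\rceil$. The defining equations of $r^\pm$ give
\[
r_f(v_j)\le f(v_{j+\ell})-f(v_{j-\ell})+\ell^{-1/2}
\]
whenever both indices exist. At most $2\ell$ members of the chain remain, and they have $r_f\le1$. Hence
\[
\sum r_f\le4B\ell k+N'\ell^{-1/2}\le9B(N')^{2/3}k^{1/3}.
\]
By Lemma \ref{lem:res}(c), the number of free populations is at most $\sum\{n_i\min(g_f,r_f)\,r_f/\delta\}^{1/3}$. H\"older's inequality with three equal exponents gives the result.
\end{proof}

\end{document}
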